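# Distribution Matching in Single-Particle Cryo-EM: A Corrected Recovery Guarantee With a Simpler Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—The recovery guarantee of CryoGAN asserts that two volumes produce the same distribution of cryo-EM images if and only if they differ by an orthogonal transformation. We show that, for general bounded pose densities, both implications are false, and we give a direct proof of a corrected statement. We consider nonnegative volumes of bounded support, poses with a density, random shifts, a bounded random contrast transfer function (CTF) that is not almost surely zero, and noise with a nonvanishing characteristic functional. In this model, the equivalence holds for all volumes exactly when the poses are uniform. The recovery implication holds for all volumes if the pose distribution has full support, and for all pose densities if the volume lies outside an explicit family of mirror-symmetric volumes. The proof removes the shifts and the CTF with one moment identity and then differentiates the common-line relation. It needs no coupling argument and no condition on the zeros of the CTF.**

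***Index Terms*—Single-particle cryo-electron microscopy (cryo-EM), identifiability, distribution matching, common lines, method of moments.**

## I. Introduction

Single-particle cryo-EM records noisy 2D projections of a 3D volume at unknown random poses. CryoGAN [1] searches for a volume whose simulated images are distributed like the recorded ones. Its justification is [1, Theorem 1]: for bounded distributions of the imaging parameters, two volumes have the same image distribution if and only if they agree up to a rotation or reflection.

That statement cannot be proved as printed. Two dumbbells of different lengths have the same image distribution under a suitable bounded pose density. The same dumbbells refute the singularity theorem of [2], on which the proof in [1] rests, even for uniform poses. The uniform case therefore also needs a new proof.

### A. Contributions and Outline

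In the model of Section III, we prove (1) the full equivalence for uniform poses, the only pose distribution for which it holds for all volumes; and (2) the recovery implication whenever the pose distribution has full support or the volume is not *exceptional*. Exceptional volumes form an explicit family, and each of them has a mirror plane.

The idea is simple. Suppose that each central plane of one volume is matched with a central plane of the other. When the first plane turns about one of its lines, the image of that line either stays fixed or slides along directions that carry identical data. If it always stays fixed, the matching is a single orthogonal map. Only exceptional volumes allow it to slide on generic planes.

Section II reviews earlier work, and Section III fixes the model. We state the theorem in Section IV, give the counterexamples in Section V, and discuss the result in Section VI. The proof is in the Appendix.

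## II. Related Works

**Distribution Matching.** Panaretos [2, Theorem 3.1] states that the clean projections of non-congruent volumes have mutually singular laws. His argument uses couplings, refining partitions of $SO(3)$, and Lusin's theorem. Gupta *et al.* [1] repeat this construction in the presence of a CTF, with a further proposition and a hypothesis on the CTF zeros. We know of no other proof of their theorem. We keep two easy steps from these papers: the removal of the noise by characteristic functionals [1], and the invariance of the law under uniform poses [2].

**Common Lines.** The relative orientations of generic projections can be found from their common lines [3], [4]. An infinitesimal version recovers the angular velocity of a rotating object [5], with uniqueness under an asymmetry condition [6]. Our main step is of this type. We apply it to a matching between two volumes and then determine the volumes for which it can fail.

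**Moments.** Moments of a volume have long been used to orient its projections [7], [8]. Kurlberg and Zickert [9] use them to prove uniqueness for a curved Ewald sphere, under a generic condition on the low-order moments. Our final step reads eigenvalues from extremal second moments, as in [8], [9]. Moments of the image distribution go back to Kam [10]. For uniform poses, the first three determine a generic volume in a finite-dimensional shell model [11]. Those uniqueness results concern generic volumes, whereas [1, Theorem 1] concerns all volumes.

## III. The Cryo-EM Model

### A. Image Formation

A *volume* is a nonnegative integrable function on $\mathbb R^3$ with bounded support, defined up to a null set. Two volumes are *congruent* if $f=g\circ L$ for some $L\in O(3)$. We identify $\mathbb R^2$ with $e_3^\perp$. The projection at pose $A\in SO(3)$ is $P_Af(u)=\int f(A(u+se_3))\,ds$, and the image is

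$$y=C_cS_tP_Af+n. \tag{1}$$

Here $S_t$ is the shift by $t$, $C_c$ is convolution with a real kernel, and $n$ is noise. The CTF $\hat C_c(\omega)$ is measurable and bounded as a function of $(c,\omega)$. This holds for the physical CTF, which is a damped sinusoid. By the Fourier slice theorem,

$$\widehat{y-n}(\omega)=T(\omega)\,\hat f(A\omega),\qquad T(\omega)=\hat C_c(\omega)e^{-it\cdot\omega}. \tag{2}$$

The random elements $A$, $(c,t)$, and $n$ are independent, and their laws do not depend on the volume. We write $\mathbb P(y|f)$ for the law of $y$, tested against real, smooth, compactly supported functions.

### B. Moment Forms

A *form* is a real homogeneous polynomial. The *moment forms* of $f$ are

$$F_j(x)=\int_{\mathbb R^3}(u\cdot x)^jf(u)\,du,\qquad j\ge0.$$

We write $F=(F_j)_{j\ge 0}$, and likewise $G$ for a volume $g$. Since $\hat f=\sum_j(-i)^jF_j/j!$, the sequence $F$ determines $f$. Similarly, $P_Af$ and the *slice* $F_A=F\circ A|_{\mathbb R^2}$ determine each other.

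We call $f$ *exceptional* if there are linear forms $\ell_i(x)=v_i\cdot x$, coprime integers $a\ge b\ge0$, and real polynomials $\psi_j$ such that

$$F_j=\psi_j(\ell_1^a\ell_2^b)\quad\text{on the unit sphere }S^2,\text{ for all }j. \tag{3}$$

Examples are volumes of revolution about an axis through the origin, with $(a,b)=(1,0)$, and centered solid ellipsoids, with $(a,b)=(1,1)$. Every exceptional volume is invariant under the reflection in a central plane that contains $v_1$ and $v_2$.

## IV. The Recovery Guarantee

We make three assumptions:

1. the characteristic functional of the noise vanishes nowhere;
2. with positive probability, $C_c$ is not the zero operator;
3. the pose $A$ has a density with respect to Haar measure.

All three follow from the assumptions of [1]. The second replaces the requirement that distinct CTFs have no common zero. Nothing is required of the law of the shifts. The equivalence claimed in [1] is

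$$\mathbb P(y|f)=\mathbb P(y|g)\iff f\text{ and }g\text{ are congruent}. \tag{4}$$

**Theorem 1.** *Let $f$ and $g$ be volumes, and let Assumptions 1)–3) hold.*

*(i) Suppose that the law of $A$ has full support in $SO(3)$, or that one of the two volumes is not exceptional. If $\mathbb P(y|f)=\mathbb P(y|g)$, then $f$ and $g$ are congruent.*

*(ii) If $A$ is uniform on $SO(3)$, then (4) holds.*

In particular, a volume without a mirror plane is recovered under every pose density. The next section shows that neither part holds without its hypothesis.

## V. Counterexamples

### A. Failure of Recovery

**Proposition 1.** *There are two non-congruent bounded volumes and a bounded pose density for which $\mathbb P(y|f)=\mathbb P(y|g)$, whatever the shifts, CTF, and noise.*

*Proof:* Let $f$ be the indicator of the two balls of radius $1/2$ centered at $\pm e_1$. Let $g$ be the same with centers $\pm\sqrt2e_2$. Draw $(r,s)$ uniformly from $[3/4,7/8]^2$ and set

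$$\nu=\big(\sqrt{1-r},\ \sqrt{1-s/2},\ \sqrt{r+s/2-1}\big)\in S^2.$$

This parametrization is a diffeomorphism near the square, so $\nu$ has a bounded density. Given $\nu$, draw $A$ uniformly among the rotations with $Ae_3=\nu$. Then $A$ has a bounded density, also in Euler angles.

For both volumes, the projection is the sum of two copies of the same radial function, centered at opposite points $\pm u$. Given $\nu$, the direction of $u$ is uniform. Moreover,

$$|u|^2=1-\nu_1^2=r\ \text{ for }f,\qquad |u|^2=2(1-\nu_2^2)=s\ \text{ for }g.$$

Since $r$ and $s$ have the same law, so do the projections, and hence the images. ∎

Under uniform poses, $|u|^2$ has a positive density on $(0,1)$ for $f$ and on $(0,2)$ for $g$. The two laws of clean projections are thus not mutually singular. After normalization of the mass, this contradicts [2, Theorem 3.1] and its restatement [1, Theorem 2]. The argument there approximates a map between poses by piecewise constant maps, but two unequal projections may become equal in the limit.

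### B. Failure of the Converse

**Proposition 2.** *Under Assumptions 1)–3), if congruent volumes always have the same image law, then $A$ is uniform.*

*Proof:* Let $f$ be the indicator of the three balls with centers $e_i$ and radii $i/10$. The singular support of $P_Af$ consists of three circles of distinct radii. Their centers give the first two rows of $A^{-1}$, so $P_Af$ determines $A$. For $L\in SO(3)$, we have $P_A(f\circ L)=P_{LA}f$. By Lemma 4 below, $LA$ and $A$ have the same law for every $L$. This characterizes Haar measure. ∎

## VI. Discussion

### A. Comparison With the Original Argument

The proof in [1] runs a coupling argument twice and only remarks on the shifts. Here, Lemma 4 treats the shifts, CTF, and noise together, and one differentiation replaces the couplings. Beyond textbook facts, we use only the decomposition of a real algebraic set into manifolds.

Much of the Appendix serves to cover degenerate volumes. If $\det(x,\nabla G_i,\nabla G_j)\not\equiv0$ for some $i,j$, then Lemma 3 reduces to one line and Part C is not needed.

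### B. Scope

The proof of Theorem 1(i) does not need the two volumes to share a pose distribution. It suffices that both distributions have densities and, if both volumes are exceptional, full support.

For poses without full support, we do not determine which exceptional volumes are ambiguous. Like [1, Theorem 1], our result concerns exact laws in the continuous domain and gives no finite-sample bound.

## Appendix: Proof of Theorem 1

We first recover a volume from its clean projections, in Part B if it is not exceptional and in Part C if it is. Part D reduces the full model to clean projections.

### A. Notations and Preliminaries

Let

$$Z=\{(\nu,R)\in S^2\times SO(3):\ F=G\circ R\text{ on }\nu^\perp\}.$$

This is a real algebraic set, defined by the equations $F_j(\nu\times h)=G_j(R(\nu\times h))$ for all $j$ and $h\in\mathbb R^3$. If $F_A=G_B$, then $(Ae_3,BA^{-1})\in Z$.

A *matching* is a smooth map $R:U\to SO(3)$ whose graph lies in $Z$, where $U\subset S^2$ is an open cap smaller than a hemisphere. For $x\neq0$, the set $U_x=U\cap x^\perp$ is an arc or is empty. The points $x$ with $U_x\ne\emptyset$ form a connected open cone $W$, and

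$$F(x)=G(R(\nu)x)\qquad(x\in W,\ \nu\in U_x). \tag{5}$$

**Lemma 1.** *If a relatively open subset $Z'$ of $Z$ projects onto a non-null subset of $S^2$, then $Z'$ contains the graph of a matching.*

*Proof:* Every real algebraic set is a finite union of smooth submanifolds [12], so the same is true of $Z'$. By Sard's theorem, the projection to $S^2$ is a submersion at some point of one of them. It has a smooth local section there. ∎

**Lemma 2.** *Let $R$ be a matching and $k$ a form of degree $d$. Suppose that, for each $x\in W$, the value $k(R(\nu)x)$ does not depend on $\nu\in U_x$. Then there is a form $\kappa$ of degree $d$ such that $\kappa=k\circ R(\nu)$ on $\nu^\perp$ for all $\nu\in U$.*

*Proof:* Let $\kappa(x)$ be this value. It is smooth on $W$, because $\nu$ can be chosen locally as a smooth function of $x$. If $h\perp\nu$ for some $\nu\in U_x$, then $\kappa(x+sh)$ is a polynomial of degree at most $d$ in $s$, so $\partial_h^{d+1}\kappa(x)=0$. These vectors $h$ form a set with nonempty interior. Hence all derivatives of order $d+1$ vanish on $W$, and $\kappa$ is a polynomial. It is homogeneous because $k$ is. ∎

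### B. Recovery of Non-Exceptional Volumes From Clean Projections

A central plane $H$ is *flexible* for $g$ if there is a nonzero map $\xi:H\to\mathbb R^3$, whose components are quadratic forms, such that

$$\xi(x)\cdot x=0\quad\text{and}\quad\xi(x)\cdot\nabla G_j(x)=0\qquad(x\in H,\ j\ge0).$$

Normalizing $\xi$ and passing to the limit shows that the flexible planes form a closed set.

**Lemma 3.** *If $g$ is not exceptional, then almost no plane is flexible.*

If some form $\det(x,\nabla G_i,\nabla G_j)$ is nonzero, the lemma is immediate, since this form vanishes on every flexible plane. We prove the general case after the following application.

**Proposition 3.** *Let $g$ be non-exceptional, and let the pose $A$ have a density. If the laws of $F_A$ and $G_A$ are not mutually singular, then $f$ and $g$ are congruent.*

*Proof:* Let $\mathcal S$ be the $\sigma$-compact set of slices $G_B$ for which the plane $B\mathbb R^2$ is not flexible. By Lemma 3, $G_A\in\mathcal S$ almost surely, so $F_A\in\mathcal S$ with positive probability. Lemma 1 then gives a matching for which no plane $R(\nu)\nu^\perp$ is flexible.

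Fix $\nu\in U$ and a nonzero $x\perp\nu$. The vector $\nu\times x$ is tangent to the arc $U_x$ at $\nu$. When $\nu$ moves along this arc, the point $x'=R(\nu)x$ has velocity

$$\eta(x)=(\partial_{\nu\times x}R)(\nu)\,x,$$

which is quadratic in $x$. Both $|x'|$ and, by (5), $G(x')$ stay constant during the motion. Thus $\eta(x)$ is orthogonal to $x'$ and to every $\nabla G_j(x')$. Since $R(\nu)\nu^\perp$ is not flexible, $\eta=0$.

It follows that $R(\nu)x$ does not depend on $\nu\in U_x$. Lemma 2, applied to the three coordinates, gives a matrix $L$ with $R(\nu)x=Lx$. The polynomial identities $|Lx|^2=|x|^2$ and $F(x)=G(Lx)$ hold on $W$, hence everywhere. Therefore $L\in O(3)$ and $f=g\circ L$. ∎

*Proof of Lemma 3:* We assume that the flexible planes have positive measure and show that $g$ is exceptional. This is clear if every $G_j$ is constant on $S^2$, so fix $j$ for which it is not.

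*Step 1: A global vector field.* Write $x\times\nabla G_j=\mu V$, where $\mu$ is a form and the components of $V$ are forms without a common factor. These components have finitely many common zeros in $\mathbb{CP}^2$. On almost every plane $H$, they therefore remain coprime, and $\mu$ remains nonzero.

If such a plane is flexible, then $\xi$ is parallel to $V$ on $H$. By coprimality, it is a polynomial multiple of $V$. Hence $\deg V\le2$, and $V\cdot\nabla G_i=0$ on $H$ for every $i$. As this holds on infinitely many planes,

$$V\cdot x=0\quad\text{and}\quad V\cdot\nabla G_i=0\quad\text{on }\mathbb R^3,\text{ for all }i.$$

Degree $0$ is impossible. In degree $1$, we have $V=x\times v_1$. Each $G_i$ is then invariant under rotations about $v_1$, so it is a polynomial in $\ell_1$ on $S^2$, as required.

In degree $2$, we have $V=x\times Mx$ for some matrix $M$. Indeed, these fields span eight dimensions, as do the quadratic fields orthogonal to $x$. Adding a multiple of the identity to $M$, we make the middle eigenvalue of its symmetric part zero. Then $x\cdot Mx=\ell_1\ell_2$ for some linear forms $\ell_i=v_i\cdot x$, and

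$$Mx=\tfrac12(\ell_2v_1+\ell_1v_2)+w\times x\quad\text{for some }w\in\mathbb R^3.$$

*Step 2: The shape of $M$.* For every unit vector $\nu$, the function $V\cdot\nu$ has a zero on the great circle $S^2\cap\nu^\perp$. Otherwise, the flow of $V$ on $S^2$ crosses this circle in one direction only, so no orbit through the circle is periodic. But these orbits fill an open set, so one of them lies in a regular level set of $G_j|_{S^2}$. Such a set consists of closed curves on which $V\ne0$, and that orbit is periodic, a contradiction.

Along the circle, with arc length $s$, we have $V\cdot\nu=\frac12\frac{d}{ds}(\ell_1\ell_2)+w\cdot\nu$. The first term is a sinusoid of amplitude $\frac12|\nu\times v_1||\nu\times v_2|$. Hence

$$2|w\cdot\nu|\le|\nu\times v_1|\,|\nu\times v_2|\qquad(\nu\in S^2). \tag{6}$$

If $v_1$ and $v_2$ were linearly dependent, the right side would vanish to second order at some $\nu$, forcing $w=0$. Then $V=\ell_1\,(x\times v_2)$ would be zero or have a common factor. So they are independent, and (6) with $\nu\parallel v_i$ gives $w\parallel v_1\times v_2$. Consequently, $Mx=\alpha\ell_2v_1+\beta\ell_1v_2$ with $\alpha+\beta=1$. With $z=(v_1\times v_2)\cdot x$, we obtain

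$$V\cdot\nabla(\ell_1^r\ell_2^s)=(\alpha s-\beta r)\,z\,\ell_1^r\ell_2^s. \tag{7}$$

*Step 3: The first integrals.* On $S^2$, the function $z^2$ is a polynomial in $\ell_1,\ell_2$. Thus $G_i=E+zO$ there, with $E$ and $O$ polynomials in $\ell_1,\ell_2$. The derivation $V\cdot\nabla$ exchanges functions that are even and odd in $z$. It therefore annihilates $E$ and $zO$ separately, and so also $z^2O^2$.

By (7), $E$ and $z^2O^2$ contain only monomials with $\alpha s=\beta r$. Since $G_j$ is not constant on $S^2$, there is a nonconstant such monomial. They are all powers of a single one, $k=\ell_1^a\ell_2^b$, with $a,b$ coprime. Finally, $z^2O^2$ is a polynomial in $k$ that vanishes on the circle $z=0$, where $k$ is not constant. So $O=0$, and every $G_i$ is a polynomial in $k$ on $S^2$. ∎

### C. Recovery of Exceptional Volumes From Clean Projections

**Proposition 4.** *If $g$ is exceptional and $\{F_A:A\in SO(3)\}=\{G_B:B\in SO(3)\}$, then $f$ and $g$ are congruent.*

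*Proof:* If one volume is radial, all slices are the same radial function and $F=G$. So assume that neither is radial. Write $G=\psi(k)$ on $S^2$, with $\psi=(\psi_i)_{i\ge0}$ and $k=\ell_1^a\ell_2^b$. Fix $j$ such that $\psi_j$ has degree $m\ge1$.

Either $a>b$ or $a=b=1$. In the first case, let $\mathcal K$ be the set of real multiples of products $\ell_1'^{\,a}\ell_2'^{\,b}$ of linear forms. In the second, let $\mathcal K$ be the set of all quadratic forms. In both cases, $\mathcal K$ is closed.

Using only that $k\in\mathcal K$, we first show that for every $\nu\in S^2$ there are $\kappa\in\mathcal K$ and $R\in SO(3)$ with

$$F=\psi(\kappa)\ \text{ on }S^2,\qquad\kappa=k\circ R\ \text{ on }\nu^\perp. \tag{8}$$

By Lemma 1, every cap contains the domain of a matching. For a unit vector $x\in W$, the continuous function $\nu\mapsto k(R(\nu)x)$ on $U_x$ takes values in the finite set $\psi_j^{-1}(F_j(x))$. It is therefore constant, and Lemma 2 gives a form $\kappa$. The identity $F=\psi(\kappa)$ holds on $W\cap S^2$, hence on $S^2$.

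If $a>b$, we must check that $\kappa\in\mathcal K$. On a generic plane, an irreducible complex factor of $\kappa$ of degree $e$ and multiplicity $r$ splits into $e$ distinct linear factors of multiplicity $r$, shared with no other factor. For $\nu\in U$, the restriction of $\kappa$ to $\nu^\perp$ has either one linear factor or two with unequal multiplicities $a,b$. So the factors of $\kappa$ are linear, with the same multiplicities. They are real because conjugation preserves multiplicity.

This proves (8) for a dense set of $\nu$. The relation $\psi_j(\kappa)=F_j$ bounds $\kappa$, so compactness gives (8) for all $\nu$.

*Case $a>b$.* On the great circle with normal $\nu$, the function $G_j=\psi_j(k)$ is a trigonometric polynomial. Its coefficient of order $m(a+b)$ has modulus proportional to

$$\big(|\nu\times v_1|^a\,|\nu\times v_2|^b\big)^m.$$

This is maximal exactly when $k$ is constant in the direction $\nu$. The same holds for $F_j$ and any $\kappa$ in (8).

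Choose $\nu$ to maximize this modulus for $F_j$, and take $\kappa,R$ from (8). Since the sets of slices coincide, $R\nu$ maximizes it for $G_j$. Thus $\kappa$ and $k\circ R$ are both constant in the direction $\nu$. They agree on $\nu^\perp$, hence everywhere, and $F=G\circ R$.

*Case $a=b=1$.* Adding a multiple of $|x|^2$ to $k$ and translating the argument of $\psi$, we may assume that $\psi_j$ has no term of degree $m-1$. Suppose that $\psi(\kappa)=\psi(\kappa')$ on $S^2$ for nonradial quadratic forms $\kappa,\kappa'$. Homogenizing $\psi_j(\kappa)=\psi_j(\kappa')$ shows that $|x|^4$ divides

$$\kappa^m-\kappa'^{\,m}=\prod_{\zeta^m=1}(\kappa-\zeta\kappa').$$

The polynomial $|x|^2$ is irreducible over $\mathbb C$ and divides at most one of these factors. That factor is then divisible by $|x|^4$, so it is zero. Hence $\kappa'=\pm\kappa$, and the minus sign can occur only if every $\psi_i$ is even. Let $\Sigma=\{1,-1\}$ if every $\psi_i$ is even, and $\Sigma=\{1\}$ otherwise.

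Fix $\kappa$ with $F=\psi(\kappa)$. Apply (8), and then apply it again with the two volumes exchanged. This shows that $\kappa$ and $k$ have the same slices up to signs in $\Sigma$.

By interlacing, among the slices of a quadratic form with eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3$, the lexicographically largest pair of eigenvalues is $(\lambda_1,\lambda_2)$. The largest eigenvalue gap is $\lambda_1-\lambda_3$. Multiply each of $\kappa$ and $k$ by the sign in $\Sigma$ that makes its pair $(\lambda_1,\lambda_2)$ largest, which changes neither $F$ nor $G$. The two forms now have the same pair and the same gap, hence the same eigenvalues. So $\kappa=k\circ L$ for some $L\in O(3)$, and $F=G\circ L$. ∎

### D. Recovery With Shifts, CTF, and Noise

**Lemma 4.** *Under Assumptions 1) and 2), $\mathbb P(y|f)=\mathbb P(y|g)$ if and only if $F_A$ and $G_A$ have the same law.*

*Proof:* The "if" part is clear from (1). Conversely, assume that the image laws agree. The characteristic functional of $y$ is the product of those of $y-n$ and $n$. By Assumption 1), $y-n$ has the same law for both volumes.

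For a test function $\phi$ with inverse Fourier transform $\check\phi$, (2) gives the bounded random variable $\langle y-n,\phi\rangle=\int T(\omega)\hat f(A\omega)\check\phi(\omega)\,d\omega$. Define

$$\tau_N=\mathbb E\prod_{i=1}^NT(\omega_i),\qquad\sigma_N^f=\mathbb E\prod_{i=1}^N\hat f(A\omega_i).$$

By independence, $\mathbb E\prod_i\langle y-n,\phi_i\rangle$ is the integral of $\tau_N\sigma_N^f$ against $\check\phi_1\otimes\cdots\otimes\check\phi_N$. These products span a dense subspace of $L^1(\mathbb R^{2N})$, so

$$\tau_N\,(\sigma_N^f-\sigma_N^g)=0\quad\text{almost everywhere}. \tag{9}$$

For even $N$, the function $\tau_N$ is nonzero on a set of positive measure. Otherwise, the real random variable $\int T\check\phi$ would have zero $N$th moment for every $\phi$. Then $T$ would be almost surely zero, contrary to Assumption 2). Since $\sigma_N^f-\sigma_N^g$ is real-analytic, (9) gives $\sigma_N^f=\sigma_N^g$ for even $N$.

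Evaluation at the origin gives $\int f=\int g$. If this mass is zero, both volumes vanish. Otherwise, setting $\omega_N=0$ extends the equality to odd orders. Differentiation at the origin now shows that the coefficients of $F_A$ and $G_A$ have the same joint moments. Each coefficient is a bounded random variable, so the laws agree. ∎

*Proof of Theorem 1:* (i) By Lemma 4, $F_A$ and $G_A$ have the same law. If one volume is not exceptional, we may call it $g$, and Proposition 3 applies. Otherwise, the law of $A$ has full support. Since the slice depends continuously on the pose, the support of the common law is then the set of all slices of either volume. Proposition 4 applies.

(ii) The forward implication follows from (i). Conversely, let $f=g\circ L$ with $L\in O(3)$, and put $J=\operatorname{diag}(1,1,\det L)$. Then $F_A=G_{LAJ}$, and $LAJ$ is uniform on $SO(3)$ when $A$ is. Lemma 4 gives $\mathbb P(y|f)=\mathbb P(y|g)$. ∎

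## References

[1] H. Gupta, M. T. McCann, L. Donati, and M. Unser, "CryoGAN: A new reconstruction paradigm for single-particle cryo-EM via deep adversarial learning," *IEEE Trans. Comput. Imag.*, vol. 7, pp. 759–774, 2021.

[2] V. M. Panaretos, "On random tomography with unobservable projection angles," *Ann. Statist.*, vol. 37, no. 6A, pp. 3272–3306, 2009.

[3] B. K. Vainshtein and A. B. Goncharov, "Determination of the spatial orientation of arbitrarily arranged identical particles of an unknown structure from their projections," *Sov. Phys. Doklady*, vol. 31, pp. 278–280, 1986.

[4] M. van Heel, "Angular reconstitution: A posteriori assignment of projection directions for 3D reconstruction," *Ultramicroscopy*, vol. 21, no. 2, pp. 111–123, 1987.

[5] P. Elbau, M. Ritsch-Marte, O. Scherzer, and D. Schmutz, "Motion reconstruction for optical tomography of trapped objects," *Inverse Problems*, vol. 36, no. 4, 044004, 2020.

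[6] P. Elbau and D. Schmutz, "Uniqueness of angular velocity reconstruction in parallel-beam and diffraction tomography," 2025, *arXiv:2510.18829*.

[7] A. B. Goncharov, "Integral geometry and three-dimensional reconstruction of randomly oriented identical particles from their electron microphotos," *Acta Appl. Math.*, vol. 11, pp. 199–211, 1988.

[8] D. B. Salzman, "A method of general moments for orienting 2D projections of unknown 3D objects," *Comput. Vis. Graph. Image Process.*, vol. 50, no. 2, pp. 129–156, 1990.

[9] P. Kurlberg and G. Zickert, "Formal uniqueness in Ewald sphere corrected single particle analysis," 2021, *arXiv:2104.05371*.

[10] Z. Kam, "The reconstruction of structure from electron micrographs of randomly oriented particles," *J. Theor. Biol.*, vol. 82, no. 1, pp. 15–39, 1980.

[11] A. Balanov, T. Bendory, D. Edidin, J. Katz, S. Kreymer, and N. Sharon, "Provable method of moments for cryo-EM," 2026, *arXiv:2610.17892*.

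[12] H. Whitney, "Elementary structure of real algebraic varieties," *Ann. Math.*, vol. 66, no. 3, pp. 545–556, 1957.
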